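# Hyperbolic convexity and response-free convergence rates for MCMC algorithms for Bayesian robit regression on random designs

Claude

*Autonomous unpublished manuscript*

**Abstract:** The robit model replaces the probit link by a Student's $t$ link with $\nu$ degrees of freedom in order to tolerate discordant responses. This destroys log-concavity, on which the best convergence bounds for probit and logistic samplers rest. We show that convexity returns in a different geometry. Consider $n$ independent centered Gaussian covariate vectors in dimension $p\ge2$, with no intercept, and a centered normal prior that is no more diffuse than Zellner's $g$-prior. Put $\rho=(1+g)^{1/3}$. If $\nu\ge4$ and $n\ge Cp\rho\log(e\rho)$, then with high probability the negative log posterior is geodesically convex in hyperbolic space, simultaneously for all $2^n$ response vectors. It follows that the data augmentation algorithm has relaxation time at most $1+2g$ and that the sandwich algorithm has relaxation time $O(\rho)$. Both orders are attained. From an explicit start, the sandwich algorithm mixes in $O(\rho\log^2n)$ iterations. For large enough $\nu$, the upper bounds extend to a class of smooth sub-Gaussian designs. Some conditions on $\nu$ and on the design are necessary: for $\nu<1$ both chains can be exponentially slow on Gaussian designs, and on arbitrary designs posterior sampling is NP-hard once $g$ exceeds an explicit constant.

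**AMS 2020 subject classifications:** Primary 60J22; secondary 62F15, 62F35.

**Keywords and phrases:** Convergence rate, data augmentation algorithm, geodesic convexity, robit regression, sandwich algorithm, spectral gap.

## 1. Introduction

Robit regression [1, 19] is meant for binary data in which some responses disagree with the rest. It takes $Y_1,\dots,Y_n$ to be independent with $P(Y_i=1)=F(x_i^T\beta)$, where $F$ is the cdf of Student's $t$ distribution with $\nu$ degrees of freedom and $x_i,\beta\in\mathbb R^p$. Let $X$ be the design matrix, let $y$ be the observed response vector, and put $w_i=(2y_i-1)x_i$. Under the prior $N_p(0,\Sigma_a^{-1})$, the posterior density is $\pi(\beta|y)\propto e^{-U(\beta)}$, where

$$U(\beta)=-\sum_{i=1}^n\log F(w_i^T\beta)+\tfrac12\beta^T\Sigma_a\beta. \tag{1.1}$$

We measure the spread of the prior by a number $g>0$ such that

$$\Sigma_a\succeq X^TX/g. \tag{1.2}$$

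Equality gives Zellner's $g$-prior, and $g=n$ is the unit information choice.

Roy [23] studied two Markov chain Monte Carlo (MCMC) algorithms for this posterior: a data augmentation (DA) algorithm, and a sandwich algorithm that adds one rescaling step. For a reversible chain whose Markov operator on the mean zero functions $L_0^2(\pi)$ is $K$, define the *relaxation time*

$$\tau(K)=\frac1{1-\|K\|}.$$

The chain is geometrically ergodic exactly when $\tau(K)<\infty$. The asymptotic variance of every ergodic average is then at most $2\tau(K)-1$ times its value under independent sampling. So the size of $\tau(K)$ tells us how far the chain is from classical Monte Carlo.

Roy proved $\tau(K)<\infty$ for the $g$-prior under conditions that imply $g<1/n$. Mukherjee, Khare and Chakraborty [21] removed the restrictions on the sample size, the design and the normal prior, and showed that the DA operator is trace-class when $\nu>2$. These results do not say how large $\tau(K)$ is.

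Much more is known for the probit and logistic links [4, 8, 16, 22]. In particular, Ascolani and Zanella [4] showed that the probit DA algorithm has relaxation time $O(1+g)$ for every response vector. Their proof uses log-concavity of the posterior. The robit posterior loses this property precisely because of the heavy tail that discounts a discordant response. We therefore ask whether the robit samplers stay fast on the kind of data for which the model was designed.

Our main result gives a positive answer for random designs, with no assumption at all on the responses. Suppose that the covariates are centered Gaussian, $p\ge2$, $\nu\ge4$, and $n\ge Cp\rho\log(e\rho)$, where

$$\rho=(1+g)^{1/3}.$$

Then, with high probability and for every $y$, the function $U$ is convex along the geodesics of the metric $(I+\beta\beta^T)^{-1}$ in standardized coordinates. This is the metric of hyperbolic space. It is also the natural metric of the sandwich algorithm: the term $I$ corresponds to the DA step, and the term $\beta\beta^T$ to the rescaling step. We deduce that the worst-case relaxation time over responses has order $1+g$ for the DA algorithm and order $(1+g)^{1/3}$ for the sandwich algorithm. The range $\nu\ge4$ includes the value $\nu=7$ that is used to approximate the logistic link [19].

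There are several related ideas. Geodesic convexity is known to explain the unimodality of Cauchy location-scatter likelihoods [5]. There every observation contributes a convex term, whereas here convexity appears only after summing over the design. Benign landscapes for non-convex binary losses were established in [20] for correctly specified models. Under adversarial labels, [11] showed that stationary points of a non-convex loss on the sphere yield good classifiers, but this gives neither uniqueness nor a sampling guarantee. Strong log-concavity of the probit likelihood is studied in [9]. Passing from a functional inequality for the target to a rate for a two-block sampler is familiar for Gaussian augmentation [10].

Section 2 describes the DA algorithm, states the convexity theorem and bounds the relaxation time. Section 3 treats the sandwich algorithm. Section 4 gives examples showing that the orders are attained and that the assumptions on $\nu$ and on the design cannot simply be dropped. Section 5 is a discussion, and the longer proofs are in the Appendices.

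## 2. The convergence rate of the Data Augmentation algorithm

### 2.1. The Data Augmentation algorithm

Write $f=F'$, $\psi=f/F$ and $\sigma(t)=-f'(t)/f(t)=(\nu+1)t/(\nu+t^2)$, so that $\psi'=-\psi(\psi+\sigma)$. Let $W$ be the matrix with rows $w_i^T$, and put $u_i=w_i^T\beta$. We use the latent variables of [23], with signs changed so that every $z_i$ is positive. Given $\beta$, the pairs $(\lambda_i,z_i)$ are independent with densities

$$p(\lambda_i,z_i|u_i)=\frac{q(\lambda_i)}{F(u_i)}\sqrt{\frac{\lambda_i}{2\pi}}\;e^{-\lambda_i(z_i-u_i)^2/2},\qquad \lambda_i,z_i>0, \tag{2.1}$$

where $q$ is the Gamma$(\nu/2,\nu/2)$ density. Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. The DA algorithm moves from $\beta$ to $\beta'$ as follows.

1. For each $i$, draw $z_i$ from the $t_\nu$ distribution centered at $u_i$ and restricted to $(0,\infty)$. Then draw $\lambda_i\sim\text{Gamma}\big(\frac{\nu+1}2,\frac{\nu+(z_i-u_i)^2}2\big)$.
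2. Draw $\beta'\sim N_p\big(b,(X^T\Lambda X+\Sigma_a)^{-1}\big)$, where $b=(X^T\Lambda X+\Sigma_a)^{-1}W^T\Lambda z$.

From now on $K$ denotes the operator of this chain. By Step 1, given $\beta$, the variables

$$\lambda_i\{\nu+(z_i-u_i)^2\},\quad i=1,\dots,n,\quad\text{are independent }\chi^2_{\nu+1}. \tag{2.2}$$

For a bounded function $h(\lambda,z)$, put $H(\beta)=E(h|\beta)$. The norm $\|K\|$ is the squared maximal correlation between $\beta$ and $(\lambda,z)$ [17]. Since $\operatorname{Var}h=\operatorname{Var}_\pi H+E_\pi\operatorname{Var}(h|\beta)$, this means that

$$\tau(K)=1+\sup_h\frac{\operatorname{Var}_\pi H}{E_\pi\operatorname{Var}(h|\beta)}. \tag{2.3}$$

### 2.2. Hyperbolic convexity of the posterior

Let $p\ge2$ and let $x_1,\dots,x_n$ be iid. We assume one of the following two conditions.

**A1** The $x_i$ are centered normal with a nonsingular covariance matrix, and $\nu\ge4$.

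**A2** After some invertible linear transformation, the projection of $x_i$ on every pair of orthonormal vectors has a $C^1$ density $\varphi$ on $\mathbb R^2$ with

$$\varphi(0)\ge1/\kappa,\qquad \varphi(z)+|\nabla\varphi(z)|\le\kappa e^{-|z|^2/\kappa},$$

where $\kappa\ge1$ is a constant. Moreover $\nu\ge\nu_0(\kappa)$, where the number $\nu_0(\kappa)\ge4$ is chosen in Appendix B.

The density condition in A2 holds for any sub-Gaussian vector plus independent isotropic normal noise, with $\kappa$ depending only on the sub-Gaussian norm and the noise level. It requires no symmetry. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\nu$ and $\kappa$ and may change from line to line.

A linear change of the coordinates of $\beta$, with the matching change of $x_i$, alters neither (1.2) nor the algorithms. So we work in *standard coordinates*. Under A1 this means $x_i\sim N_p(0,I)$. Under A2 it means the transformed covariates multiplied by a constant depending only on $\kappa$, also chosen in Appendix B.

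Identify $\beta$ with the point $(\beta_0,\beta)$ of the hyperboloid $\beta_0=\sqrt{1+|\beta|^2}$. The hyperbolic metric $|d\beta|^2-d\beta_0^2$ has matrix

$$G_\beta=(I+\beta\beta^T)^{-1}.$$

Its volume element is $d\beta/\beta_0$, and its Ricci tensor is $-(p-1)G_\beta$. Along a unit speed geodesic we have $\beta''=\beta$ and $\beta_0''=\beta_0$. Hence the Riemannian Hessian of $U$ is

$$\operatorname{Hess}U=\nabla^2U+(\beta^T\nabla U)\,G_\beta, \tag{2.4}$$

where $\nabla$ always denotes ordinary differentiation. A badly misclassified observation makes a negative contribution to the first term of (2.4), but a positive contribution to the second. The following theorem, proved in Appendix B, shows that the balance is favorable whatever the responses are.

**Theorem 1.** *Assume A1 or A2. There are constants $C_0,C,c$ such that, if $g>0$ and*

$$n\ge C_0\,p\,\rho\log(e\rho), \tag{2.5}$$

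*then there is an event $\mathcal E$, determined by $X$ and of probability at least $1-Ce^{-cn/\rho}$, with the following property. On $\mathcal E$, for every $y\in\{0,1\}^n$ and every $\Sigma_a$ satisfying (1.2), we have in standard coordinates*

$$\operatorname{Hess}U(\beta)\succeq\Sigma_a+\Big(p+\frac{cn}\rho\Big)G_\beta\qquad\text{for all }\beta\in\mathbb R^p. \tag{2.6}$$

*In particular, the posterior density has exactly one critical point.*

For $g=n$, condition (2.5) allows $p$ up to order $n^{2/3}/\log n$. For $g=n/p$, it only asks that $n\ge Cp$.

Ordinary convexity does fail in this setting. Take A1, $\Sigma_a=X^TX/g$, $y_i=I(x_{i1}>0)$ and $\beta=(-r,0,\dots,0)$. Then $n^{-1}\partial^2U/\partial\beta_2^2\to1/g-E\psi'(-r|Z|)$, where $Z\sim N(0,1)$. Since $rE\psi'(-r|Z|)\to\sqrt{2/\pi}\,\psi(0)$ as $r\to\infty$, the limit is negative for suitable $r$ whenever $g$ is large.

**Corollary 1.** *If (2.6) holds, then every bounded $C^1$ function $H$ satisfies*

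$$\operatorname{Var}_\pi H\le E_\pi\Big[\nabla H^T\Big(\Sigma_a+\frac{cn}\rho G_\beta\Big)^{-1}\nabla H\Big]. \tag{2.7}$$

*If also $H>0$ and $E_\pi H=1$, then*

$$E_\pi(H\log H)\le\frac{C\rho}n\,E_\pi\Big[\frac{|\nabla H|^2+(\beta^T\nabla H)^2}H\Big]. \tag{2.8}$$

*Proof.* With respect to hyperbolic volume, $\pi$ has potential $U-\log\beta_0$. Along a unit speed geodesic, $(\log\beta_0)''=1-(\beta_0'/\beta_0)^2\le1$. So the Bakry–Émery tensor $\mathcal R$, which is the Ricci tensor plus the Hessian of the potential, satisfies

$$\mathcal R\succeq\operatorname{Hess}U-pG_\beta\succeq\Sigma_a+(cn/\rho)G_\beta .$$

The Riemannian Brascamp–Lieb inequality states that $\operatorname{Var}_\pi H\le E_\pi[\nabla H^T\mathcal R^{-1}\nabla H]$ when $\mathcal R\succ0$ and the manifold is exhausted by compact convex sets, here the geodesic balls [15, Theorem 1.2(1) and Remark 1.3]. This gives (2.7). The Bakry–Émery theorem [6, Section 5.7] states that, on a complete manifold, $\mathcal R\succeq\alpha G_\beta$ with $\alpha>0$ implies $E_\pi(H\log H)\le(2\alpha)^{-1}E_\pi[\nabla H^TG_\beta^{-1}\nabla H/H]$. This gives (2.8). ∎

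### 2.3. The relaxation time of the DA algorithm

**Theorem 2.** *Under the assumptions of Theorem 1, on $\mathcal E$ we have $\tau(K)\le1+2g$ for every $y$ and every $\Sigma_a$ satisfying (1.2).*

*Proof.* Put $S_i=\lambda_i(z_i-u_i)$. The score of (2.1) with respect to $u_i$ is $S_i-\psi(u_i)$. Therefore

$$\nabla H(\beta)=\operatorname{Cov}(h,W^TS\,|\,\beta). \tag{2.9}$$

By the information identity and (2.2),

$$\operatorname{Var}(S_i|\beta)=E(\lambda_i|\beta)+\psi'(u_i)\le\iota:=\frac{\nu+1}\nu+\sup\psi' .$$

Thus $\operatorname{Cov}(W^TS|\beta)\preceq\iota X^TX\preceq\iota g\Sigma_a$, and the Cauchy–Schwarz inequality gives

$$\nabla H^T\Sigma_a^{-1}\nabla H\le\iota g\operatorname{Var}(h|\beta),\qquad|\nabla H|^2\le\iota\|X\|^2\operatorname{Var}(h|\beta). \tag{2.10}$$

For $\nu\ge4$, Lemma 1 in Appendix A gives $\iota\le25/16<2$. Now combine (2.3), (2.7) and the first inequality in (2.10). ∎

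## 3. The sandwich algorithm

The sandwich algorithm of [23] is an instance of the group action construction of [13, 18]. Let

$$Q(\lambda,z)=\min_\beta\Big\{\sum_{i=1}^n\lambda_i(z_i-w_i^T\beta)^2+\beta^T\Sigma_a\beta\Big\}.$$

Between Steps 1 and 2, the algorithm draws $\gamma>0$ with $\gamma^2Q(\lambda,z)\sim\chi^2_n$ and replaces $z$ by $\gamma z$. It leaves $\lambda$ unchanged. Let $\breve K$ be the operator of the resulting chain.

Call $h$ *scale invariant* if $h(\lambda,\gamma z)=h(\lambda,z)$ for all $\gamma>0$. The extra step acts as the orthogonal projection on the scale invariant functions [13, 14]. Consequently $\tau(\breve K)$ is given by (2.3) with the supremum restricted to such functions. In particular $\tau(\breve K)\le\tau(K)$. The next theorem, together with Proposition 1 below, shows that the worst-case relaxation time is reduced to its cube root.

**Theorem 3.** *Under the assumptions of Theorem 1, the following hold on $\mathcal E$ for every $y$ and every $\Sigma_a$ satisfying (1.2).*

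*(a) $\tau(\breve K)\le C(1+g)^{1/3}$.*

*(b) Let $0<\epsilon<1/2$. The sandwich chain started from $N_p(0,(\Sigma_a+X^TX)^{-1})$ is within total variation distance $\epsilon$ of the posterior after $C(1+g)^{1/3}\log^2(n/\epsilon)$ iterations.*

*Proof of (a).* Let $h$ be bounded and scale invariant. A change of variables gives

$$H(\gamma\beta)=\int h(\lambda,z)\prod_{i=1}^n\gamma\,p(\lambda_i,\gamma z_i|\gamma u_i)\,d\lambda\,dz .$$

Put $T=\sum_i\lambda_i(z_i-u_i)^2$. At $\gamma=1$, the logarithmic derivative of the product is $n-T-\sum_iu_i\psi(u_i)$, and this has conditional mean zero. Hence

$$\beta^T\nabla H(\beta)=-\operatorname{Cov}(h,T\,|\,\beta). \tag{3.1}$$

By (2.2), $\operatorname{Var}(T|\beta)\le n(\nu+1)(\nu+3)$, however large $\beta$ is. The event $\mathcal E$ constructed in Appendix B includes the bound $\|X\|^2\le Cn$. So (2.10) and (3.1) give

$$\nabla H^TG_\beta^{-1}\nabla H=|\nabla H|^2+(\beta^T\nabla H)^2\le Cn\operatorname{Var}(h|\beta).$$

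By (2.7), $\operatorname{Var}_\pi H\le C\rho\,E_\pi\operatorname{Var}(h|\beta)$, which proves (a). ∎

Part (b) is proved in Appendix C.

## 4. Examples of slow convergence

The three results of this section are proved in Appendix D. The first shows that the orders in Theorems 2 and 3(a) cannot be improved.

**Proposition 1.** *Let $x_i\sim N_p(0,I)$, $\nu\ge4$, $\Sigma_a=X^TX/g$ and $y_i=I(x_{i1}>0)$. For fixed $p\ge2$ and $g\ge1$, almost surely,*

$$\liminf_{n\to\infty}\tau(K)\ge cg,\qquad\liminf_{n\to\infty}\tau(\breve K)\ge cg^{1/3}.$$

The second shows that a lower bound on $\nu$ is needed. With a very heavy tail, reversing an arbitrarily small fraction of the responses can trap both chains.

**Proposition 2.** *Let $0<\nu<1$, $p=2$, $x_i\sim N_2(0,I)$ and $\Sigma_a=X^TX/g$. Put $y_i=I(x_{i1}>0)$, except that $y_i$ is reversed when $|x_{i1}|<|x_{i2}|\tan\epsilon$. For every small enough $\epsilon>0$ and every large enough fixed $g$ (depending on $\epsilon$), almost surely, $\liminf_n n^{-1}\log\tau(\breve K)>0$.*

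The third determines when an assumption on the design is needed. The function $\psi'$ is bounded, and it is positive somewhere because $\psi(-\infty)=0$. Define

$$g_*=1/\sup\psi'\in(0,\infty).$$

**Proposition 3.** *Fix $\nu>0$.*

*(a) If $g<g_*$, then for all $n,p,X,y$ and all positive definite $\Sigma_a$ satisfying (1.2),*

$$\tau(\breve K)\le\tau(K)\le\frac{1+g(\nu+1)/\nu}{1-g/g_*}.$$

*(b) Let $g>g_*$ be fixed, or let $g=n$. Unless NP = RP, no randomized polynomial time algorithm samples within total variation distance $1/4$ of the posterior with $\Sigma_a=X^TX/g$, for all $y$ and all rational $X$ of full column rank.*

A threshold of the same kind is known for Ising models under a spectral constraint [12].

## 5. Discussion

On Gaussian designs with $\nu\ge4$ and under (2.5), the robit DA algorithm obeys the same response-free relaxation time bound, up to a constant factor, as the probit DA algorithm [4]. In this regime the heavy tail has no cost in worst-case relaxation time. The rescaling step matches the geometry in which the posterior is log-concave. For the unit information prior, it lowers the bound from order $n$ to order $n^{1/3}$ at the price of one $\chi^2$ draw per iteration.

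Several cases remain open. For Gaussian designs, our results leave out $1\le\nu<4$. Conditions A1 and A2 exclude an exact intercept, and the prior mean is zero throughout. Finally, we have not made $C_0$ or $\nu_0(\kappa)$ explicit, and we do not know whether the logarithm in (2.5) is needed.

## Appendix A: A Mills' ratio type inequality for Student's $t$ distribution

Put $\omega=3\nu/2$ and $j(t)=\psi(t)+\psi(-t)=f(t)/\{F(t)(1-F(t))\}$.

**Lemma 1.** *Let $\nu\ge4$. For $t\ge0$,*

$$-j'(t)\le\frac{t\,j(t)}{\omega+t^2},\qquad j(t)\le\frac\nu{\sqrt{\omega+t^2}}. \tag{A.1}$$

*Moreover $\sup\psi'\le(\nu+1)/(4\nu)$.*

*Proof.* Let $P=2F-1$. Then $j=4f/(1-P^2)$ and $j'/j=jP-\sigma$. Put $d=\sigma-t/(\omega+t^2)$, which is positive for $t>0$. The first inequality in (A.1) says that $jP\ge d$, that is,

$$\Delta:=4fP/d-(1-P^2)\ge0 .$$

We have $\Delta(\infty)=0$. Using $f'=-\sigma f$ and $P'=2f$,

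$$\Delta'=4f\Big\{\Big(\frac Pd\Big)'-\frac Pd\,\frac t{\omega+t^2}\Big\}=4f\sqrt{\omega+t^2}\,\Big(\frac P{d\sqrt{\omega+t^2}}\Big)' .$$

So it suffices to show that the last ratio is nonincreasing. In terms of $x=t/\sqrt{\nu+t^2}\in(0,1)$, it equals

$$\sqrt2\cdot\frac P{x(3-x^2)}\cdot\frac{(3-x^2)^{3/2}}{3\nu+1-(\nu+1)x^2}.$$

In the first fraction, the numerator and the denominator vanish at $x=0$. Their derivatives in $x$ are proportional to $(1-x^2)^{\nu/2-1}$ and $1-x^2$. The ratio of these derivatives is nonincreasing because $\nu\ge4$, and hence so is the fraction. The second fraction is nonincreasing wherever $(\nu+1)x^2\le3\nu-3$, and this holds on all of $(0,1)$. This proves the first inequality.

That inequality says that $j(t)\sqrt{\omega+t^2}$ is nondecreasing. Its limit is $\nu$, which gives the second.

Finally, $\psi'<0$ on $[0,\infty)$, while $\psi'(-t)=\psi(-t)\{\sigma(t)-\psi(-t)\}$. We have $\psi(-t)\ge\psi(-t)-\psi(t)=jP\ge d$. So whenever $\psi'(-t)>0$,

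$$\psi'(-t)\le\sigma(t)\frac t{\omega+t^2}\le\frac{(\nu+1)t^2}{(\nu+t^2)^2}\le\frac{\nu+1}{4\nu}.\qquad∎$$

## Appendix B: Proof of Theorem 1

### B.1. Removing the responses

Fix $\beta$ and $v$ with $v^TG_\beta v=1$. By (1.1) and (2.4),

$$v^T(\operatorname{Hess}U)v=\sum_{i=1}^nD(w_i^T\beta,w_i^Tv)+v^T\Sigma_av+\beta^T\Sigma_a\beta, \tag{B.1}$$

where $D(u,V)=-\psi'(u)V^2-u\psi(u)$. Write $t=|u|$ and $a(t)=-\psi'(t)>0$. By Lemma 1,

$$D(t,V)-D(-t,V)=-j'(t)V^2-tj(t)\le\frac{tj(t)}{\omega+t^2}(V^2-t^2-\omega).$$

Therefore, for either sign of $u$,

$$D(u,V)\ge M(u,V):=a(t)V^2-t\psi(t)-\frac{\nu t\,(V^2-t^2-\omega)_+}{(\omega+t^2)^{3/2}}. \tag{B.2}$$

Since $M$ is even in each argument, the sum in (B.1) is at least $\sum_iM(x_i^T\beta,x_i^Tv)$. This lower bound does not involve $y$.

Let $r=|\beta|$. Choose orthonormal vectors $e_1,e_2$ and an angle $\alpha$ such that $\beta=re_1$ and $v=\sqrt{1+r^2}\cos\alpha\,e_1+\sin\alpha\,e_2$. For a covariate vector $x$, put $Z_l=x^Te_l$ and $R^2=Z_1^2+Z_2^2$. Then $u=x^T\beta=rZ_1$. By the Cauchy–Schwarz inequality, $V=x^Tv$ satisfies

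$$V^2\le t^2+R^2. \tag{B.3}$$

### B.2. The expected curvature

**Lemma 2.** *Under A1 or A2, in standard coordinates, there is a constant $\delta>0$ such that $EM(x^T\beta,x^Tv)\ge\delta/(1+|\beta|)$ whenever $v^TG_\beta v=1$.*

*Proof.* We first record two bounds that hold for all $\nu\ge4$. For $t>0$ we have $F(t)=E\Phi(t\sqrt\lambda)$ with $\lambda\sim q$. The integrand is concave in $\lambda$, and the law $q$ decreases in the convex order as $\nu$ grows. Hence $F(t)\ge F_4(t)$, where $F_4$ is the cdf for $\nu=4$. In particular $\psi(0)=2f(0)\ge3/4$.

The substitution $x=t/\sqrt{4+t^2}$ gives $\int_0^\infty(1-F_4)\,dt=1/2$ and $\int_0^\infty F_4(1-F_4)\,dt=15\pi/128$. Since $-\log(1-z)\le z+z^2$ on $[0,1/2]$,

$$B:=\int_0^\infty t\psi(t)\,dt=\int_0^\infty-\log F(t)\,dt\le1-\frac{15\pi}{128}<0.65 .$$

*The case A1.* Let $r>0$ and $s=r^{-2}$, and write $\mathcal I[\phi]=\int_0^\infty\phi(t)e^{-st^2/2}dt$. The cross term in $V^2$ has mean zero. Hence

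$$E\{a(t)V^2-t\psi(t)\}=\frac{\sqrt{2/\pi}}r\Big\{\cos^2\alpha\,(1+s)\mathcal I[t^2a]+\sin^2\alpha\,\mathcal I[a]-\mathcal I[t\psi]\Big\}. \tag{B.4}$$

We claim that each of $(1+s)\mathcal I[t^2a]$ and $\mathcal I[a]$ exceeds $\mathcal I[t\psi]$ by at least $0.1/(1+s)$.

For the first claim, put $\eta=ta/\psi$ and $\zeta=4/(4+t^2)$. Then

$$\eta\ge t\sigma\ge t^2\zeta=4(1-\zeta),\qquad 2\zeta+t\zeta'=2\zeta^2 .$$

Integrating the derivative of $t^2\zeta\psi e^{-st^2/2}$ over $(0,\infty)$ gives $\mathcal I[t\psi(2\zeta^2-\zeta\eta-st^2\zeta)]=0$. Adding this to $(1+s)\mathcal I[t\psi\eta]$, we get

$$(1+s)\mathcal I[t^2a]=\mathcal I\big[t\psi\{(1-\zeta)\eta+s(\eta-t^2\zeta)+2\zeta^2\}\big]\ge\mathcal I\big[t\psi\{4(1-\zeta)^2+2\zeta^2\}\big]\ge\tfrac43\mathcal I[t\psi].$$

Also $\psi(t)\ge f(t)\ge\frac38e^{-5t^2/8}$, so

$$\mathcal I[t\psi]\ge\frac{3/8}{5/4+s}\ge\frac{0.3}{1+s}. \tag{B.5}$$

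This proves the first claim.

For the second claim, let $\Psi(z)=\psi(\sqrt{2z})/\psi(0)$ and $b_0=\int_0^\infty\Psi(z)\,dz=B/\psi(0)<1$. With $t=\sqrt{2z}$, we have $-(\log\Psi)'=(\psi(t)+\sigma(t))/t$, which is decreasing. So $\log\Psi$ is convex, and $\Psi(0)=1$. It follows that $\Psi(z)-e^{-z/b_0}$, which has integral zero, is first nonpositive and then nonnegative. Its integral against the decreasing function $e^{-sz}$ is therefore nonpositive. In other words, $\mathcal I[t\psi]\le B/(1+b_0s)$. Integration by parts now gives

$$\mathcal I[a]-\mathcal I[t\psi]=\psi(0)-(1+s)\mathcal I[t\psi]\ge\frac{\psi(0)-B}{1+b_0s}\ge\frac{0.1}{1+s}. \tag{B.6}$$

The two claims show that (B.4) is at least $0.079\,r/(1+r^2)$.

It remains to bound the last term of (B.2). By (B.3), $(V^2-t^2-\omega)_+\le(R^2-\omega)_+$. Given $R$, the direction of $(Z_1,Z_2)$ is uniform, and

$$E\Big[\frac t{(\omega+t^2)^{3/2}}\,\Big|\,R\Big]=\frac2{\pi\sqrt\omega}\,\frac{rR}{\omega+r^2R^2}\le\frac{2R}{\pi\omega^{3/2}}\,\frac r{1+r^2}\qquad\text{if }R^2\ge\omega .$$

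Since $R^2$ is exponential with mean $2$,

$$E[R(R^2-\omega)_+]=2e^{-\omega/2}E\sqrt{\omega+\chi_4^2}\le2e^{-\omega/2}\sqrt{\omega+4}.$$

Using $\nu=2\omega/3$ and $\omega\ge6$, the mean of the subtracted term in (B.2) is at most

$$\frac8{3\pi}\sqrt{1+4/\omega}\;e^{-\omega/2}\frac r{1+r^2}\le0.055\,\frac r{1+r^2}.$$

Thus $EM\ge0.024\,r/(1+r^2)$. As $r\to0$, $EM\to a(0)>0$ uniformly in $\alpha$. These two facts prove the lemma under A1.

*The case A2.* In this part the constants depend on $\kappa$ but not on $\nu\ge4$. Work with the transformed covariates of A2. Multiplying them by $\sqrt k$, where $k\ge1$ is to be chosen, amounts to using the metric $(kI+\beta\beta^T)^{-1}$. So we take $u=rZ_1$ and

$$V=\sqrt{k+r^2}\cos\alpha\,Z_1+\sqrt k\sin\alpha\,Z_2,\qquad V^2\le t^2+kR^2 .$$

For $r>0$ write $V=A_1u+A_2Z_2$, and note that $A_1^2+A_2^2/k\ge1$. The density $\varphi$ of $(Z_1,Z_2)$ is at least $1/(2\kappa)$ on the disc of radius $1/(2\kappa^2)$. Hence $\mu_l=\int z^l\varphi(0,z)\,dz$ lies in $[c,C]$ for $l=0,2$. Now

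$$rE\{a(t)V^2-t\psi(t)\}=\iint\{a(|u|)(A_1u+A_2z)^2-|u|\psi(|u|)\}\,\varphi(u/r,z)\,du\,dz .$$

If $\varphi(u/r,z)$ is replaced by $\varphi(0,z)$, the cross term is odd in $u$, and the integral becomes

$$4B\mu_0A_1^2+2\psi(0)\mu_2A_2^2-2B\mu_0\ \ge\ 2B\mu_0A_1^2+2\{\psi(0)\mu_2-B\mu_0/k\}A_2^2 .$$

By (B.5), $B\ge0.3$. So this is at least $c(A_1^2+A_2^2)$ for all large $k$.

The error of the replacement is at most $C(A_1^2+A_2^2)/r$. Indeed, $|\varphi(u/r,z)-\varphi(0,z)|\le\kappa|u|e^{-z^2/\kappa}/r$, and the integrals $\int_0^\infty(t+t^3)a\,dt$ and $\int_0^\infty t^2\psi\,dt$ are bounded uniformly in $\nu$, by integration by parts and $\psi\le2f$. Hence there is $r_0$, independent of $k$, such that $E\{aV^2-t\psi\}\ge c/r$ for $r\ge r_0$.

For $r\le r_0$, use $a\ge f^2$ and the lower bound for $\varphi$ on the disc to get $E(aV^2)\ge ck$. Since $t\psi(t)\le1$, we can fix $k$ so large that $E\{aV^2-t\psi\}\ge c/(1+r)$ for all $r\ge0$.

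Finally, $(k|z|^2-\omega)_+\varphi(z)\le Ce^{-c\nu}e^{-|z|^2/(2\kappa)}$ for $z\in\mathbb R^2$. The function $\nu t(\omega+t^2)^{-3/2}$ is at most $1$ and has integral $\nu/\sqrt\omega$ over $(0,\infty)$. So the subtracted term in (B.2) has mean at most $C\sqrt\nu\,e^{-c\nu}/(1+r)$. Choose $\nu_0(\kappa)\ge4$ so that, for $\nu\ge\nu_0(\kappa)$, this is less than half of the preceding lower bound. ∎

### B.3. A uniform bound for the sample

In standard coordinates, the density bounds of A2 hold in both cases, possibly with a different constant. Since $a(t)\le C(1+t)^{-6}$ and $\psi(t)\le C(1+t)^{-5}$, (B.3) gives

$$|M(x^T\beta,x^Tv)|\le C\,\frac{1+R^2}{1+t^2}. \tag{B.7}$$

The upper bound on $\varphi$ then gives $E(M^2e^{c|M|})\le C/(1+r)$. By Lemma 2 and Taylor's formula, for a small enough constant $c_1>0$,

$$Ee^{-c_1M}\le1-\frac{c_1\delta}{1+r}+\frac{Cc_1^2}{1+r}\le\exp\Big(-\frac{c_1\delta}{2(1+r)}\Big).$$

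Thus, for each fixed pair $(\beta,v)$ and each $\theta>0$,

$$P\Big(\sum_{i=1}^nM(x_i^T\beta,x_i^Tv)\le\frac{\delta n}{2(1+r)}-\theta\Big)\le e^{-c_1\theta}. \tag{B.8}$$

Let $N=n/p$ and $\theta=\epsilon_0n/\rho$, where $\epsilon_0$ is a small constant chosen below. Once $\epsilon_0$ is fixed, taking $C_0$ large in (2.5) makes both $N$ and $\theta/(p\log N)$ as large as we wish. Put

$$\Omega=\{(\beta,v):|\beta|\le N^2,\ v^TG_\beta v=1\}.$$

On $\Omega$ we have $|v|\le2N^2$. So $\Omega$ contains an $N^{-8}$-net with at most $\exp(Cp\log N)$ points. Let $\mathcal E$ be the event that the following three statements hold.

(i) $cnI\preceq X^TX\preceq CnI$.

(ii) $\sum_{i\in J}(x_i^Te)^2\le\theta$ for every unit vector $e$ and every set $J$ of at most $4p$ indices.

(iii) The event in (B.8) occurs at no point of the net.

The $x_i$ are sub-Gaussian and $cI\preceq Ex_ix_i^T\preceq CI$. So (i) fails with probability at most $2e^{-cn}$ [24, Theorem 5.39]. For (ii), apply the Chernoff bound with $Ee^{c(x_i^Te)^2}\le2$, and take a union bound over the sets $J$ and a $1/2$-net of the unit sphere. For (iii), use (B.8). Each of (ii) and (iii) fails with probability at most $\exp(Cp\log N-c\theta)$. Hence $P(\mathcal E)\ge1-Ce^{-cn/\rho}$.

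Assume that $\mathcal E$ holds. Take $(\beta,v)\in\Omega$, and let $(\tilde\beta,\tilde v)$ be a nearest net point. By (i), $\|X\|^2\le N^2p$. So for any vector $e$, at most $p$ indices satisfy $|x_i^Te|>N|e|$. Apply this to $\beta$, $v$, $\beta-\tilde\beta$ and $v-\tilde v$, and let $J$ be the union of the four exceptional sets.

For $i\notin J$, the arguments of $M$ at the two points are at most $3N^3$ in size and differ by at most $N^{-7}$. On that range $M$ has Lipschitz constant $CN^6$. So these indices change the sum by at most $Cn/N=Cp$. The indices in $J$ contribute at most $C\theta$ in absolute value to either sum, by (B.7) and (ii). Together with (iii), this gives

$$\sum_{i=1}^nM(x_i^T\beta,x_i^Tv)\ge\frac{\delta n}{2(1+r)}-C\theta\qquad\text{on }\Omega,$$

with $C$ independent of $\epsilon_0$.

By (1.2) and (i), $\beta^T\Sigma_a\beta\ge cnr^2/\rho^3$. Considering $r\le\rho$ and $r>\rho$ separately, we see that

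$$\frac{\delta n}{2(1+r)}+\frac{cnr^2}{\rho^3}\ge\frac{c_2n}\rho$$

for a constant $c_2>0$. Recall that $p\le\theta$. For small enough $\epsilon_0$, we obtain

$$\sum_{i=1}^nM(x_i^T\beta,x_i^Tv)+\beta^T\Sigma_a\beta\ge p+\frac{c_2n}{2\rho} \tag{B.9}$$

on $\Omega$.

If $r>N^2$, then the sum in (B.9) is at least $-Cn$ by (B.7) and (i). Since $N\ge C_0\rho$, the prior term is at least $cC_0^4n$. So (B.9) holds in this case too when $C_0$ is large.

Now (B.1), (B.2) and (B.9) give (2.6). The function $U$ is coercive and strictly convex along every geodesic, so it has exactly one critical point. ∎

## Appendix C: Proof of Theorem 3(b)

Let $H_m$ be the density, with respect to $\pi$, of the law of the chain after $m$ iterations. Put $\mathcal D_m=E_\pi(H_m\log H_m)$. The marginal likelihood is at most $1$, and $e^{-u^2/2}/F(u)$ is bounded. Therefore

$$H_0\le\det(I+\Sigma_a^{-1}X^TX)^{1/2}\prod_{i=1}^n\frac{e^{-u_i^2/2}}{F(u_i)}\le(1+g)^{p/2}C^n .$$

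So all the $H_m$ are bounded, and $\mathcal D_0\le Cn$ by (2.5).

Fix $m$. Let $h$ be the density of the rescaled latent vector in iteration $m+1$ with respect to its stationary law. It is bounded, positive and scale invariant, and $H:=H_{m+1}=E(h|\beta)$.

Let $P_\beta$ be the product of the laws (2.1), and let $Q_\beta$ have density $h/H(\beta)$ with respect to $P_\beta$. Thus $Q_\beta$ is the conditional law of the rescaled latent vector, given that the new state is $\beta$. Let $\mathcal K(\beta)$ be the Kullback–Leibler divergence of $Q_\beta$ from $P_\beta$, and let $E'$ denote expectation over $\beta\sim H\pi$. By the chain rule for divergence and Jensen's inequality,

$$E'\mathcal K=E(h\log h)-\mathcal D_{m+1}\le\mathcal D_m-\mathcal D_{m+1}. \tag{C.1}$$

Put $d_i=E_{Q_\beta}S_i-E_{P_\beta}S_i$ and $\Delta=E_{Q_\beta}T-E_{P_\beta}T$. By (2.9) and (3.1), $\nabla\log H=W^Td$ and $\beta^T\nabla\log H=-\Delta$. So (2.8) and $\|X\|^2\le Cn$ give

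$$\mathcal D_{m+1}\le C\rho\,E'\big(|d|^2+\Delta^2/n\big). \tag{C.2}$$

Two facts hold in every iteration, whatever the current state is. First, $\lambda_i$ is stochastically smaller than $\chi^2_{\nu+1}/\nu$. Second, let $T$ be evaluated at the rescaled latent vector and the new state $\beta$. Then, given the output of Step 1, $T+\beta^T\Sigma_a\beta\sim\chi^2_{n+p}$. Indeed, rescaling makes $Q(\lambda,z)$ a $\chi^2_n$ variable, and Step 2 adds an independent $\chi^2_p$ variable.

Let $L\ge\max(16,\nu+1)$. We use the variational inequality $E_{Q_\beta}Y\le\mathcal K+\log E_{P_\beta}e^Y$ twice.

*The term $|d|^2$.* Define $d_i^\circ$ like $d_i$, with $S_i^\circ=S_iI(\lambda_i\le L)$ in place of $S_i$. Under $P_\beta$ the $S_i^\circ$ are independent, and by (2.2) their squares are stochastically smaller than $L\chi^2_{\nu+1}$. After centering they are therefore sub-Gaussian with variance factor $CL$. Taking $Y=(c/L)\sum_id_i^\circ(S_i^\circ-E_{P_\beta}S_i^\circ)$ gives $|d^\circ|^2\le CL\mathcal K$.

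For the remainder, $S_i^2\le\lambda_iT$, so the two facts above give $E'E_{Q_\beta}[S_i^2I(\lambda_i>L)]\le Cne^{-cL}$. The same bound holds under $P_\beta$ by (2.2). Hence

$$E'|d|^2\le CL\,E'\mathcal K+Cn^2e^{-cL}.$$

*The term $\Delta^2$.* By (2.2), $\log E_{P_\beta}e^{s(T-E_{P_\beta}T)}\le Cns^2$ for $|s|\le c$. If $|\Delta|\le Ln$, take $s$ to be a small multiple of $\Delta/(Ln)$. This gives $\Delta^2\le CLn\mathcal K$.

If $|\Delta|>Ln$, then $E_{Q_\beta}T\ge\Delta>Ln$, because $0\le E_{P_\beta}T\le(\nu+1)n$. In that case $\Delta^2\le4E_{Q_\beta}(T-Ln/2)_+^2$. By the second fact, the $E'$-mean of the right side is at most $C2^ne^{-Ln/8}\le Ce^{-cL}$.

Substituting these bounds in (C.2) and using (C.1), we get

$$\mathcal D_{m+1}\le C\rho L(\mathcal D_m-\mathcal D_{m+1})+C\rho n^2e^{-cL}.$$

It follows that

$$\mathcal D_m\le Cn\Big(1-\frac1{1+C\rho L}\Big)^m+C\rho n^2e^{-cL}.$$

Take $L$ to be a large multiple of $\log(n/\epsilon)$, and recall that $\rho\le n$. Then $\mathcal D_m\le\epsilon^2$ for $m\ge C\rho\log^2(n/\epsilon)$. Pinsker's inequality completes the proof. ∎

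## Appendix D: Proofs for Section 4

### D.1. Proof of Proposition 1

Almost surely, $U/n$ and its first two derivatives converge locally uniformly to those of

$$\mathcal L(\beta)=-E\log F(w_1^T\beta)+|\beta|^2/(2g),$$

and $U\ge n|\beta|^2/(4g)$ for large $n$. By (B.2) and Lemma 2, $\mathcal L$ is strictly geodesically convex. By symmetry its unique minimizer is $(r,0,\dots,0)$, where $r>0$ and $r^2/g=E[t\psi(t)]$ with $t=r|Z|$.

By (B.5) and (B.6), $E[t\psi(t)]$ is within constant factors of $r/(1+r^2)$. Hence $cg^{1/3}\le r\le Cg^{1/3}$. The ordinary Hessian of $\mathcal L$ at the minimizer is diagonal and positive definite. Its first two entries are

$$k_1=\frac1g+\frac{E[t^2a(t)]}{r^2}\le\frac Cg,\qquad k_2=\frac1g+Ea(t)\le\frac C{g^{1/3}}.$$

Let $\hat\beta$ be the posterior mode. By Laplace's method, $\hat\beta\to(r,0,\dots,0)$, and the posterior law of $\sqrt n(\beta-\hat\beta)$ tends to the centered normal law whose precision matrix is this Hessian. So the posterior variances of

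$$\phi_1(\beta)=\tanh\big\{\sqrt{nk_1}(\beta_1-\hat\beta_1)\big\},\qquad\phi_2(\beta)=\tanh\big\{r\sqrt{nk_2}(\beta_2/\beta_1-\hat\beta_2/\hat\beta_1)\big\}$$

both tend to $\operatorname{Var}(\tanh Z)>0$.

Now draw $(\beta,\lambda,z)$ from the joint posterior. Given $\beta$, the $\lambda_i$ are independent with bounded variances. Their means are $\bar\lambda(u_i)$, where $\bar\lambda(u)=F(u)^{-1}\int\lambda\Phi(u\sqrt\lambda)q(\lambda)\,d\lambda$. This function is bounded and continuous, and it is at least $1/2$ for $u\ge0$. So $X^T\Lambda X/n$ converges in probability to a matrix that is at least $I/2$.

Thus, with probability tending to one, $\beta-b$ is conditionally centered normal with covariance at most $3I/n$. The function $\tanh$ is bounded and 1-Lipschitz. Using the delta method for $l=2$, we get

$$\limsup_nE\{\phi_l(\beta)-\phi_l(b)\}^2\le3k_l,\qquad l=1,2 .$$

The variable $\phi_1(b)$ is a function of $(\lambda,z)$, and $\phi_2(b)$ is a scale invariant function of $(\lambda,z)$. So these two expectations bound the Dirichlet forms of $\phi_1$ under $K$ and of $\phi_2$ under $\breve K$. Dividing by the variances proves the result. ∎

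### D.2. Proof of Proposition 2

Let $\mathcal L_0(\beta)=-E\log F(w_1^T\beta)$, which is even in $\beta_2$. Put $\ell_\epsilon=(1-\nu)\epsilon\log(1/\epsilon)/\pi$. For $t>0$ we have

$$-\log F(-t)=\nu\log(1+t)+O(1),\qquad c(1+t)^{-\nu}\le-\log F(t)\le Ct^{-\nu}.$$

First take $\beta^\circ=r(\cos\epsilon,\sin\epsilon)$ with $r=\epsilon^{-1/\nu}$. The event $w_1^T\beta^\circ<0$ consists of half of the reversed points. It has probability $\epsilon/\pi$, and on it $|w_1^T\beta^\circ|\le2\epsilon r|x_1|$. Since $E|Z|^{-\nu}<\infty$, as $\epsilon\to0$,

$$\mathcal L_0(\beta^\circ)\le Cr^{-\nu}+\frac\epsilon\pi\{\nu\log(\epsilon r)+C\}=(1+o(1))\ell_\epsilon .$$

Next suppose that $\mathcal L_0(r,0)\le2\ell_\epsilon$ for some real $r$. For small $\epsilon$ this forces $r>0$. The bound $\mathcal L_0(r,0)\ge c(1+r)^{-\nu}$ then forces $r\ge c\ell_\epsilon^{-1/\nu}$. All reversed points, of total probability $2\epsilon/\pi$, are misclassified. Among them, the mean of $\log|x_{11}|$ is at least $\log\epsilon-C$. So

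$$\mathcal L_0(r,0)\ge\frac{2\epsilon}\pi\{\nu\log(\epsilon r)-C\}\ge(2-o(1))\ell_\epsilon .$$

Hence $\inf_{\beta_2=0}\mathcal L_0>\mathcal L_0(\beta^\circ)$ for small $\epsilon$. For large $g$, the same strict inequality holds for $\mathcal L=\mathcal L_0+|\beta|^2/(2g)$. By continuity and coercivity, there is $\delta>0$ with $\inf_{|\beta_2|\le\delta}\mathcal L>\min\mathcal L$.

Almost surely, $U/n\to\mathcal L$ locally uniformly and $U\ge n|\beta|^2/(4g)$ for large $n$. So the strip $|\beta_2|\le\delta$ has exponentially small posterior probability. By the symmetry of $\mathcal L$, the set $A=\{\beta_2>0\}$ and its complement both have posterior probability $e^{-o(n)}$.

Two consecutive states of the stationary sandwich chain can be written as $\beta=b+e$ and $\beta'=\gamma b+e'$ with $\gamma>0$. Each of $e$ and $e'$ is conditionally centered normal, with covariance at most $\Sigma_a^{-1}\preceq(2g/n)I$. If $\beta_2>\delta$ and $\beta_2'<-\delta$, then $|e_2|>\delta$ or $|e_2'|>\delta$. Therefore

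$$1-\|\breve K\|\le\frac{P(\beta\in A,\beta'\notin A)}{\pi(A)\pi(A^c)}\le\frac{2\pi(|\beta_2|\le\delta)+4e^{-\delta^2n/(4g)}}{\pi(A)\pi(A^c)},$$

which is exponentially small. ∎

### D.3. Proof of Proposition 3

(a) We have $\nabla^2U\succeq\Sigma_a-X^TX/g_*\succeq(1-g/g_*)\Sigma_a$. The Euclidean Brascamp–Lieb inequality [7] states that $\operatorname{Var}_\pi H\le E_\pi[\nabla H^T(\nabla^2U)^{-1}\nabla H]$. Combine it with (2.3) and (2.10), which hold for all $\nu>0$. This gives $\tau(K)\le1+\iota g/(1-g/g_*)$. Now substitute $\iota=(\nu+1)/\nu+1/g_*$.

(b) We reduce from MAX-CUT on graphs of maximum degree three, which is NP-hard to approximate within some constant factor [2, 3]. Put $c_0=1/g$ if $g$ is fixed, and $c_0=0$ if $g=n$. Let

$$\ell(t)=c_0t^2/2-\log F(t)\ge0 .$$

Let $\mathcal C$ be the class of functions of the form $\text{const}+\sum_lq_l\,\ell(a_lt)$, where the sum is finite, the $a_l$ are rational, and the $q_l$ are positive rationals.

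*Approximating quadratics.* For rational $q>0$ and rational $\theta$, consider the functions in $\mathcal C$ given by

$$qN^2\{\ell(t/N)+\ell(-t/N)-2\ell(0)\}+N\{\ell(\theta t/N)-\ell(0)\}.$$

As $N\to\infty$, they converge locally uniformly to $q\ell''(0)t^2+\theta\ell'(0)t$, where $\ell''(0)>0$ and $\ell'(0)\ne0$. We also have

$$\ell(s)+\ell(-s)-2\ell(0)\ge c\log(1+s^2),\qquad\ell(s)-\ell(0)\ge-C\min(|s|,1).$$

Treating $|t|\le N$ and $|t|>N$ separately, we find that the approximating functions are at least $c\log(1+t^2)-C$, uniformly in large $N$. Thus every quadratic with positive leading coefficient is a locally uniform limit of members of $\mathcal C$ that share such a lower bound. In the rest of this proof, constants may depend on the functions being approximated, but not on the graph.

*Vertex and edge functions.* Since $c_0<1/g_*$, the function $\ell(t)+\epsilon t^2$ is not convex for some $\epsilon>0$. It grows superlinearly. Subtracting a supporting line of its convex envelope, we obtain a function $A_0\ge0$ that vanishes at two points $t_1<t_2$ and is positive between them. Put $J_0(t)=(t-t_1-t_2)^2/(t_2-t_1)^2$.

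Fix a small $\eta>0$. Let $\mathcal J=[t_1+\eta(t_2-t_1),\,t_2-\eta(t_2-t_1)]$, and fix a rational $t_*\in\mathcal J$. Approximating a large integer multiple of $A_0$, and also $J_0$, we find $A,J\in\mathcal C$ and $\delta>0$ with these properties:

- $A\ge3I_{\mathcal J}-\eta$ and $J\ge\min(J_0,1)-\eta$ on $\mathbb R$;
- $A(t)\ge c\log(1+t^2)-C$, and $A$ contains the term $\ell(t)$;
- $A\le\eta$ within distance $\delta$ of $t_1$ and of $t_2$;
- $J\le J_0(t_0)+\eta$ within distance $2\delta$ of each $t_0\in\{2t_1,\,t_1+t_2,\,2t_2\}$.

*The reduction.* Given a graph of maximum degree three on $p$ vertices, none of them isolated, define

$$\mathcal H(\beta)=\sum_lA(\beta_l)+\sum_{\text{edges }lk}J(\beta_l+\beta_k).$$

Split the vertices according to whether $\beta_l>t_*$. Let $\mathrm{unc}(\beta)$ be the number of uncut edges, and let OPT be its minimum. An uncut edge with neither end in $\mathcal J$ has $J_0\ge1-4\eta$. A vertex in $\mathcal J$ meets at most three edges. Hence $\mathcal H\ge\mathrm{unc}-9\eta p$ everywhere. Also $\mathcal H\le\mathrm{OPT}+3\eta p$ on a cube of side $2\delta$ centered at a point of $\{t_1,t_2\}^p$.

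Let $m$ be a positive integer that clears all the denominators of the weights $q_l$. Then $m\mathcal H(\beta)=\text{const}+\sum_{i=1}^n\ell(x_i^T\beta)$ for a rational design $X$ of full column rank with $n=O(mp)$. Take every $y_i=1$. For fixed $g$, the posterior is proportional to $e^{-m\mathcal H}$. For $g=n$ there is an extra factor $\exp\{-|X\beta|^2/(2n)\}$. This factor is at most $1$, and on the cube it is bounded below by a constant independent of $m$.

By the logarithmic lower bound on $A$, there is a constant $m_0$ with $\int e^{-m_0\mathcal H}d\beta\le C^p$. Comparing with the cube and using $\mathrm{OPT}\le3p/2$, we get for $m\ge m_0$

$$\pi(\mathcal H>\mathrm{OPT}+4\eta p)\le C^pe^{-m\eta p},$$

with $C$ independent of $m$. Choose the constant $m$ so large that this is at most $1/4$.

A sampler with total variation error $1/4$ then yields, with probability at least $1/2$, a cut with $\mathrm{unc}\le\mathrm{OPT}+13\eta p$. Only the indicators $I(\beta_l>t_*)$ of its output are used. The maximum cut has at least $p/4$ edges, so this is a $(1-52\eta)$-approximation. For small $\eta$, it follows that NP = RP. ∎

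## References

[1] Albert, J. H. and Chib, S. (1993). Bayesian analysis of binary and polychotomous response data. *Journal of the American Statistical Association* **88** 669–679.

[2] Alimonti, P. and Kann, V. (2000). Some APX-completeness results for cubic graphs. *Theoretical Computer Science* **237** 123–134.

[3] Arora, S., Lund, C., Motwani, R., Sudan, M. and Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *Journal of the ACM* **45** 501–555.

[4] Ascolani, F. and Zanella, G. (2025). Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression. arXiv:2505.14343.

[5] Auderset, C., Mazza, C. and Ruh, E. A. (2005). Angular Gaussian and Cauchy estimation. *Journal of Multivariate Analysis* **93** 180–197.

[6] Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer, Cham.

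[7] Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis* **22** 366–389.

[8] Chak, M. and Zanella, G. (2025). Complexity of Markov chain Monte Carlo for generalized linear models. arXiv:2512.12748.

[9] Chak, M., Rico, Z. F. and Zanella, G. (2026). Strong log-concavity in probit regression. arXiv:2605.31218.

[10] Chen, Y., Chewi, S., Salim, A. and Wibisono, A. (2022). Improved analysis for a proximal algorithm for sampling. In *Proceedings of the 35th Conference on Learning Theory*.

[11] Diakonikolas, I., Kontonis, V., Tzamos, C. and Zarifis, N. (2020). Non-convex SGD learns halfspaces with adversarial label noise. arXiv:2006.06742.

[12] Galanis, A., Kalavasis, A. and Kandiros, A. V. (2024). On sampling from Ising models with spectral constraints. In *APPROX/RANDOM 2024*.

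[13] Hobert, J. P. and Marchev, D. (2008). A theoretical comparison of the data augmentation, marginal augmentation and PX-DA algorithms. *The Annals of Statistics* **36** 532–554.

[14] Khare, K. and Hobert, J. P. (2011). A spectral analytic comparison of trace-class data augmentation algorithms and their sandwich variants. *The Annals of Statistics* **39** 2585–2606.

[15] Kolesnikov, A. V. and Milman, E. (2017). Brascamp–Lieb-type inequalities on weighted Riemannian manifolds with boundary. *Journal of Geometric Analysis* **27** 1680–1702. arXiv:1310.2526.

[16] Lee, H. and Zhang, K. (2024). Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. Preprint.

[17] Liu, J. S., Wong, W. H. and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika* **81** 27–40.

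[18] Liu, J. S. and Wu, Y. N. (1999). Parameter expansion for data augmentation. *Journal of the American Statistical Association* **94** 1264–1274.

[19] Liu, C. (2004). Robit regression: A simple robust alternative to logistic and probit regression. In *Applied Bayesian Modeling and Causal Inference from Incomplete-Data Perspectives* (A. Gelman and X.-L. Meng, eds.) 227–238. Wiley.

[20] Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *The Annals of Statistics* **46** 2747–2774.

[21] Mukherjee, S., Khare, K. and Chakraborty, S. (2023). Convergence properties of data augmentation algorithms for high-dimensional robit regression. *Electronic Journal of Statistics* **17** 19–69.

[22] Qin, Q. and Hobert, J. P. (2019). Convergence complexity analysis of Albert and Chib's algorithm for Bayesian probit regression. *The Annals of Statistics* **47** 2320–2347.

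[23] Roy, V. (2012). Convergence rates for MCMC algorithms for a robust Bayesian binary regression model. *Electronic Journal of Statistics* **6** 2463–2485.

[24] Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications* (Y. C. Eldar and G. Kutyniok, eds.) 210–268. Cambridge University Press.
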